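\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newcommand{\Para}[1]{\vspace{4pt}\noindent\textbf{\textit{#1}}}
\newcommand{\Sec}[1]{\S\ref{sec:#1}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\mux}{\texttt{mux}}
\newcommand{\core}{\texttt{core}}
\newcommand{\optmul}{\texttt{opt\_mul}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{Optimal Tristate Multiplication: Polynomial-Size Hazard-Free Circuits and a Subquadratic Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compilers and the BPF analyzer of the Linux kernel describe partly known machine words by tristate numbers (tnums). Tnum addition has a fast optimal abstract operator. The kernel's multiplication operators lose precision and take $\Theta(n)$ operations on $n$-bit words. This paper shows that the loss can be avoided without any dedicated operator: multiplication modulo $2^n$ has a circuit of $O(n^5\log^2 n)$ gates whose gate-by-gate tnum analysis is optimal on every input. In hardware terms, multiplication has polynomial-size hazard-free circuits, however many bits are unknown. The same holds for dot products. We also give a dedicated operator that is optimal and takes $O(\sqrt n\log^3 n)$ word operations, counting a machine multiplication as one. It can be realized with $n^{3/2+o(1)}$ gates, whereas every hazard-free multiplier needs $\Omega(n^2/\log^8 n)$. Finally, every fixed integer polynomial of degree at least three needs hazard-free circuits of size $2^{n^{\Omega(1)}}$. The results are asymptotic, and we claim no speedup at $n=64$.
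\end{abstract}

\begin{IEEEkeywords}
Abstract domains, Static analysis, Known bits, Hazard-free circuits, eBPF
\end{IEEEkeywords}

\section{Introduction}

Many static analyses record, for each bit of a variable, whether it is always 0, always 1, or unknown (written $\mu$). The analyzer that Linux applies to Berkeley Packet Filter (BPF) programs calls such a record a \emph{tristate number}, or \emph{tnum}. An abstract operator on tnums is \emph{optimal} if it reports every output bit that its inputs determine. A missed bit can cause a safe program to be rejected.

There are two ways to obtain an abstract operator.
\begin{itemize}
\item \emph{Composition:} write the concrete operation as a circuit, and apply the one-bit tnum operators gate by gate~\cite{regehr}. Soundness is automatic, but correlations between wires are forgotten. A circuit on which this loses nothing is called \emph{hazard-free}~\cite{huffman,ikllms}.
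\item \emph{Direct design:} inspect which bits are unknown, and compute the answer with machine instructions. This can be faster, but each operator needs its own proof.
\end{itemize}

Vishwanathan, Shachnai, Narayana, and Nagarakatte~\cite{tnums} proved that the kernel's constant-time addition and subtraction are optimal. They also designed a sound, non-optimal multiplication that takes $O(n)$ operations on $n$-bit words. They left open the design of an optimal multiplication that is as fast or faster, and they posed three questions. How should correlations between partial products be handled? Can many tnums be added precisely and quickly? Can concrete multiplications locate the unknown bits of a product? The kernel now uses a more precise algorithm due to Edamana, Kurur, and Cheramangalath~\cite{edamana}. It still takes $\Theta(n)$ operations, and it is optimal on about 76\% of 8-bit inputs.

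Multiplication is difficult because one unknown bit enters many partial products, where its effects may cancel. If $x=11$ and $y=\mu1$, the product is $0011$ or $1001$, so bit~2 is always 0. Long multiplication obtains this bit as the exclusive-or of two copies of the unknown bit, and hence reports $\mu$. For some functions no small circuit avoids such losses. The determinant over the two-element field, for instance, has no polynomial-size hazard-free circuits~\cite{ikllms}.

Our main result is that multiplication does have them (\Sec{compose}). We construct a multiplier of $O(n^5\log^2 n)$ gates on which composition alone is optimal. The construction covers dot products, and thus sums of any number of tnums. To our knowledge, no polynomial-size hazard-free multiplier was known.

Our second result is a direct operator that is optimal and takes $O(\sqrt n\log^3 n)$ word operations, including concrete multiplications (\Sec{fast}). An optimal operator can therefore be asymptotically faster than the imprecise ones in the kernel. This answers the third question of~\cite{tnums}.

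We then establish limits (\Sec{limits}). Composition needs nearly $n^2$ gates, so it cannot match the direct operator. It needs $2^{n^{\Omega(1)}}$ gates for every fixed integer polynomial of degree three or more. Lastly, a deterministic constant-time optimal multiplication would give a near-quadratic deterministic test for products of 0/1 matrices.

\section{Background}
\label{sec:background}

This section fixes notation and collects the standard tools that we use. Full proofs of all lemmas and theorems are in the supplementary material (\Sec{supplement}).

\subsection{The Tnum Abstract Domain}

We write $x[i]$ for bit $i$ of $x$, and assume that the bitwidth $n$ is at least 2. A tnum is a word $P\in\{0,1,\mu\}^n$ of \emph{trits}. Its concretization $\gamma(P)$ consists of the words obtained by replacing each $\mu$ by 0 or 1. The kernel stores $P$ as a value $P.v$, which marks the 1s, and a mask $P.m$, which marks the $\mu$s. For a tuple $T$ of tnums, $\gamma(T)$ is the product of their concretizations. The \emph{optimal} operator for a function $f$ returns $b\in\{0,1\}$ at position $k$ if $f[k]=b$ throughout $\gamma(T)$, and $\mu$ otherwise.

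\Para{Cost model.} A \emph{word operation} is an addition, subtraction, multiplication, bitwise operation, shift, comparison, or memory access on $n$-bit words. We write $\Ot$ to hide polylogarithmic factors. Each of the arithmetic operations can be performed with $\Ot(n)$ gates or bit operations~\cite{ss}.

\subsection{Composition and Hazard-Free Circuits}

A circuit is built from constants, $\neg$, and binary $\wedge$ and $\vee$. It is \emph{monotone} if it has no $\neg$. To evaluate it on tnums, order the trits as $0<\mu<1$, let $\wedge$ and $\vee$ be minimum and maximum, and let $\neg\mu=\mu$. These are the one-bit tnum operators. The evaluation is sound: a wire that carries 0 or 1 has that value throughout $\gamma(T)$.

\begin{definition}
\textbf{Hazard-free circuits.} A wire is \emph{exact on $T$} if it carries $\mu$ only when its Boolean function is not constant on $\gamma(T)$. A circuit is \emph{hazard-free} if its outputs are exact on every $T$.
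\end{definition}

Thus a circuit is hazard-free precisely when its evaluation is the optimal operator. Two constructions preserve exactness.

\begin{lemma}
\label{lem:extremes}
\textbf{Common extremes lemma.} Suppose that some wires are exact on $T$, that one point of $\gamma(T)$ minimizes all of them, and that one point maximizes all of them. Then every wire of a monotone circuit over these wires is exact on $T$.
\end{lemma}

The second construction is the classical hazard-free multiplexer (see~\cite{ikllms} for its history):
\[
\mux(u,g_0,g_1)\triangleq(\neg u\wedge g_0)\vee(u\wedge g_1)\vee(g_0\wedge g_1).
\]

\begin{lemma}
\label{lem:split}
\textbf{Case split lemma.} Let $u$ be an input bit and $b\in\{0,1\}$. If $g_c$ carries $b$ for each value $c$ that $T$ allows for $u$, then $\mux(u,g_0,g_1)$ carries $b$. In particular, if $g_0,g_1$ are exact on $T$ and compute the restrictions of a function to $u=0,1$, then the multiplexer computes that function and is exact on $T$.
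\end{lemma}

Our lower bounds use the hazard derivative of Ikenmeyer et al.~\cite[Thm.~4.11]{ikllms}.

\begin{lemma}
\label{lem:derivative}
\textbf{Derivative lemma.} Fix a circuit with $S$ gates and a Boolean input $z$. There is a monotone circuit with at most $S$ gates that, given a mask, reports which outputs become $\mu$ when the masked bits of $z$ are replaced by $\mu$.
\end{lemma}

\Para{Unary codes.} The \emph{unary code} of an integer $F\in[0,r]$ is the list of truth values $[F\ge1],\dots,[F\ge r]$. Merging two such lists adds the integers. Batcher's merging network~\cite{batcher} does this with a monotone circuit of size $O(r\log r)$ and depth $O(\log r)$, where $r$ is the total length. Keeping the even-numbered wires gives the code of $\floor{F/2}$.

\Para{Challenges.} A circuit evaluated on tnums cannot test whether a wire is unknown. It must therefore be ready for all sets of unknown bits at once, and splitting on every input bit takes exponential size. A direct operator has a different difficulty. Whether a bit is known can depend on a carry from arbitrarily far below, and different output bits are decided by different concrete operands. A sublinear algorithm cannot afford even one multiplication per output bit.

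\section{Sound and Optimal Multiplication over Tnums}
\label{sec:main}

We first describe when a product bit is known (\Sec{structure}). This description leads to the hazard-free circuit (\Sec{compose}) and to the direct operator (\Sec{fast}).

\subsection{The Structure of a Product Bit}
\label{sec:structure}

We work with the dot product
\[
f=x_1y_1+\dots+x_\ell y_\ell \bmod 2^n
\]
of $2\ell$ separate input words. Multiplication is the case $\ell=1$. Fix a position $k<n$. The bit $f[k]$ depends only on the $N=2\ell(k+1)$ input bits at positions at most $k$, which we call the \emph{variables}.

For $0\le s\le k$, \emph{column $s$} is the set of pairs $\{x_h[i],y_h[j]\}$ with $i+j=s$. Column $-1$ is empty. Let $c_s$ count the pairs of column $s$ in which both bits are 1. Each variable occurs at most once in each column, and exactly once in column $k$. Its partner in column $k$ is its \emph{mate}. A pair of mates is \emph{open} in $T$ if both are unknown. Define
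\[
G\triangleq\sum_{s=0}^{k-1}2^{s-k}c_s-c_k,
\qquad W_s\triangleq c_s-c_k\quad(-1\le s<k).
\]

\Para{An example.} Take $x=011$, $y=0\mu1$, and $k=2$, and call the unknown bit $u$. Then $c_0=1$, $c_1=1+u$, and $c_2=u$. Hence $G=3/4-u/2$, and $\floor G=0$ for both values of $u$. The two copies of $u$ that defeat long multiplication now offset each other.

\Para{Key proof technique.} Long multiplication adds $c_k$ to the incoming carry. We subtract it, which leaves the parity unchanged. The result $G$ is then a weighted average of the differences $W_s$. These differences all move in the same direction when a variable is flipped.

\begin{lemma}
\label{lem:average}
\textbf{Averaging lemma.} We have $2^kG\equiv f\pmod{2^{k+1}}$, so that $f[k]=\floor G\bmod 2$. Moreover,
\begin{equation}
\label{eq:average}
G=2^{-k}W_{-1}+\sum_{s=0}^{k-1}2^{s-k}W_s,
\end{equation}
and the weights in \eqref{eq:average} sum to 1.
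\end{lemma}

\begin{lemma}
\label{lem:flip}
\textbf{Flip lemma.} Flipping a variable that equals its mate increases each $W_s$ by 0 or 1. Hence it increases $G$ by an amount in $[0,1]$.
\end{lemma}

A single flip therefore cannot make $\floor G$ skip a value, so taking its parity hides no uncertainty.

\begin{lemma}
\label{lem:known}
\textbf{Known bit lemma.} The bit $f[k]$ is constant on $\gamma(T)$ if and only if $\floor G$ is. In that case $T$ has at most one open pair.
\end{lemma}

One open pair can indeed occur. For $x=y=0\mu1$, taken independently, the products are 1, 3, and 9, and bit~2 is known.

\subsection{Optimal Multiplication by Composition}
\label{sec:compose}

\Para{Key proof technique.} The function $G$ couples quadratically many pairs of variables. Each $W_s$ involves only two columns, and two columns together form disjoint paths. A path can be cut in two by a case split on a single variable. This yields exact codes for the $W_s$. The codes are highly correlated, but without open pairs they share their extreme points, so a monotone circuit can combine them without loss.

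\begin{lemma}
\label{lem:path}
\textbf{Path lemma.} For $-1\le s<k$, the integer $F_s\triangleq W_s+N/2$ lies in $[0,N-1]$. Its unary code has a hazard-free circuit of size $O(N\log^2N)$ and depth $O(\log^2N)$.
\end{lemma}

\Para{The circuit \core.} This circuit builds the codes of all the $F_s$. It then computes, by merging and halving in unary,
\begin{equation}
\label{eq:chain}
R_0=F_{-1},\qquad R_{s+1}=\floor{(R_s+F_s)/2}\quad(0\le s<k).
\end{equation}
Its output is the exclusive-or of the wires of $R_k$ and the constant $N/2\bmod2$.

\begin{lemma}
\label{lem:core}
\textbf{Core lemma.} The circuit \core{} computes $f[k]$ with $O(nN\log^2N)$ gates. It is exact on every $T$ without an open pair.
\end{lemma}

\Para{Handling an open pair.} By Lemma~\ref{lem:known}, only inputs with one open pair remain. The circuit cannot find that pair, so it guesses twice, much as in the treatment of boundedly many unknown bits in~\cite{ikllms}. For pairs of mates $p$ and $q$, possibly equal, make one copy of \core{} for each assignment to their variables. Combine these at most 16 copies into a circuit $C_{p,q}$ by a tree of multiplexers. Output bit $k$ of the final circuit is
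\begin{equation}
\label{eq:final}
\bigwedge_p\bigvee_q C_{p,q}.
\end{equation}
A correct guess for $p$ forces a known 0 through \eqref{eq:final}, and a correct guess for $q$ forces a known 1.

\begin{theorem}
\label{thm:circuit}
\textbf{Hazard-free multiplication.} The dot product of length $\ell$ modulo $2^n$ has a hazard-free circuit with $O(\ell^3n^5\log^2(\ell n))$ gates, constructible in polynomial time. In particular, multiplication has one with $O(n^5\log^2n)$ gates.
\end{theorem}

Fixing inputs to constants preserves hazard-freeness. The theorem therefore covers sums of $\ell$ words, linear forms with arbitrary coefficients, and the full $2n$-bit unsigned product. It also applies to each entry of an integer matrix product.

\Para{Depth.} Beimel and Weinreb~\cite{bw} showed that every threshold function of $r$ bits with nonnegative weights has a monotone circuit of size $r^{O(1)}$ and depth $O(\log^2r)$. Each wire of $R_k$ is such a function of the wires of the $F_s$. Our proof of exactness uses only that $R_k$ is computed monotonically. Substituting their circuits for \eqref{eq:chain} thus gives polynomial size and depth $O(\log^2(\ell n))$.

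\subsection{Optimal Multiplication in $\Ot(\sqrt n)$ Word Operations}
\label{sec:fast}

Now let $\ell=1$ and $T=(P,Q)$. We treat all positions together, and write $g_k$ for the integer $2^kG$ at position $k$. Let $L_k$ and $U_k$ be its minimum and maximum on $\gamma(T)$. We call these the \emph{ends} of position $k$. By Lemma~\ref{lem:known},
\begin{equation}
\label{eq:test}
\text{bit $k$ is known}\iff\floor{L_k/2^k}=\floor{U_k/2^k}.
\end{equation}

For $a,b\in\{0,1\}$, define the \emph{candidate} $z_k^{ab}\in\gamma(T)$ as follows. In each open pair, the bit of $x$ is $a$ and the bit of $y$ is $b$. Every other unknown variable equals its mate if $a=b$, and differs from it if $a\ne b$. Unknown bits above $k$ are 0. With at most one open pair, Lemma~\ref{lem:flip} gives
\begin{equation}
\label{eq:ends}
\begin{split}
L_k&=\min\{g_k(z_k^{00}),g_k(z_k^{11})\},\\
U_k&=\max\{g_k(z_k^{01}),g_k(z_k^{10})\}.
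\end{split}
\end{equation}

\Para{Key proof technique.} Convolutions give about $\sqrt n$ leading digits of all the ends at once. These settle \eqref{eq:test} unless an end is very close to a multiple of $2^k$. Such a tie exhibits a concrete product with a long run of equal bits. That product constrains the nearby positions, which lets us resolve all ties in a block by binary search.

Let $\rho=\lceil\sqrt n\rceil$, and divide the positions into blocks of $\rho$ consecutive positions. The block that starts at $k_0$ has tolerance $\Delta\triangleq2^{k_0-4}$. We store a family of integers indexed by $k$ in \emph{sliced form}: there is one word per binary digit, and bit $k$ of each word belongs to the $k$th integer.

\begin{lemma}
\label{lem:estimate}
\textbf{Estimation lemma.} With $O(\sqrt n\log^3n)$ word operations one can compute, for all $k$ and in sliced form, the number of open pairs and estimates of the four values $g_k(z_k^{ab})$. Each estimate has error less than $\Delta$ and is stored as a scaled integer of $O(\sqrt n)$ digits.
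\end{lemma}

\Para{The algorithm \optmul.} The algorithm marks the unknown positions. To \emph{evaluate} a position means to compute its ends exactly from \eqref{eq:ends}, using four concrete multiplications.
\begin{enumerate}
\item Compute estimates $\tilde L_k,\tilde U_k$ from Lemma~\ref{lem:estimate} and \eqref{eq:ends}. Mark $k$ if it has two or more open pairs, or if $\tilde U_k-\tilde L_k\ge2^k+2\Delta$.
\item Call an end of an unmarked position $k$ \emph{tied} if its estimate is within $\Delta$ of a multiple $j2^k$. The tie is \emph{even} or \emph{odd} according to $j$. The end then equals $j2^k+\varepsilon$ with $|\varepsilon|\le2\Delta$. We call $\varepsilon$ its \emph{residue}. To \emph{resolve} the tie is to learn whether $\varepsilon\ge0$.
\item In each block, resolve the even ties of lower ends by a binary search over their positions, evaluating each probe. Do the same for upper ends. Mark $k$ if $\floor{L_k/2^{k+1}}\ne\floor{U_k/2^{k+1}}$.
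\item In each block, evaluate the lowest unmarked position, if any. If there are ties at higher unmarked positions, resolve one by evaluation and give all of them the same answer.
\item Mark the remaining positions that fail \eqref{eq:test}. Return the marks as the mask, and $P.v\cdot Q.v$ with the marked bits cleared as the value.
\end{enumerate}
Steps 3 and 4 both rest on the following lemma.

\begin{lemma}
\label{lem:transfer}
\textbf{Transfer lemma.} Let $k$ be unmarked after step~1. At most one multiple of $2^{k+1}$ lies within $2\Delta$ of $[L_k,U_k]$. If a higher position of the same block has a tie with residue $\varepsilon$, then such a multiple $e_k$ exists, and $L_k\le e_k+\varepsilon\le U_k$.
\end{lemma}

\begin{theorem}
\label{thm:fast}
\textbf{Soundness, optimality, and speed of \optmul.} The algorithm \optmul{} deterministically computes the optimal tnum product with $O(\sqrt n\log^3n)$ word operations. It can be implemented by a Boolean circuit of $\Ot(n^{3/2})$ gates that reads the values and masks.
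\end{theorem}

\section{Limits on Composition and Speed}
\label{sec:limits}

\Para{Composition is nearly quadratic.} The unknown bits of a product can encode a Boolean convolution. Lemma~\ref{lem:derivative} and the monotone lower bound of Grinchuk and Sergeev~\cite{gs} then give the following.

\begin{theorem}
\label{thm:quadratic}
\textbf{Cost of composition.} Every hazard-free circuit for multiplication modulo $2^n$ has $\Omega(n^2/\log^8n)$ gates.
\end{theorem}

Together with Theorem~\ref{thm:fast}, this shows that access to the masks saves a factor of at least $n^{1/2-o(1)}$ in gates.

\Para{Composition fails at degree three.} A third factor can supply arbitrary signed coefficients for the bit products of the other two. This is enough to encode the clique problem.

\begin{theorem}
\label{thm:cubic}
\textbf{Polynomials of higher degree.} Let $f$ be a fixed polynomial with integer coefficients and total degree at least three. Every hazard-free circuit for $f\bmod2^n$ has $2^{n^{\Omega(1)}}$ gates, where the implied constant depends on $f$.
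\end{theorem}

Theorem~\ref{thm:circuit} extends this bound from circuits to programs. Even an analyzer with optimal multiplication cannot be made optimal for $xyz$ by a short rewriting of that expression.

\begin{corollary}
\label{cor:programs}
\textbf{Rewriting programs.} Let $f$ be as in Theorem~\ref{thm:cubic}. Consider a straight-line program for $f\bmod 2^n$ that uses constants, bitwise operations, shifts by constants, addition, subtraction, and multiplication on $n$-bit words. If applying the optimal tnum operator to each instruction yields the optimal operator for $f$, then the program has $2^{n^{\Omega(1)}}$ instructions.
\end{corollary}

\Para{An obstacle to constant time.} One might hope for a multiplication as fast as the kernel's addition. However, ties in different blocks can check different rows of a matrix product.

\begin{theorem}
\label{thm:verify}
\textbf{Verifying matrix products.} Suppose that the optimal tnum product can be computed deterministically in $\Ot(n^{1+\delta})$ bit operations for some $\delta\ge0$, even just when one operand is fully known. Then, for $r\times r$ matrices $A,B$ over $\{0,1\}$ and $C$ over $\{0,\dots,r\}$, the integer identity $AB=C$ can be tested deterministically in $\Ot(r^{2+2\delta})$ bit operations.
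\end{theorem}

Polylogarithmically many word operations would give $\delta=0$. This would derandomize Freivalds' test for such matrices, which to our knowledge is open~\cite{kunnemann}. The theorem does not show that $\sqrt n$ is best possible.

\section{Related Work}

\textbf{Operators for tnums.} Regehr and Duongsaa~\cite{regehr} derive sound arithmetic operators by composition. The proof of optimal addition in~\cite{tnums} bounds all carries by two extreme executions. Lemma~\ref{lem:flip} is an analogue for multiplication, in which the extremes depend on the output position. Edamana et al.~\cite{edamana} split on each unknown bit of one operand and join the two outcomes at once. Optimal results can also be obtained from solvers~\cite{taneja,wang}, without a polynomial bound on the running time.

\textbf{Hazard-free circuits.} Huffman~\cite{huffman} showed that every function has a hazard-free circuit, possibly of exponential size. Ikenmeyer et al.~\cite{ikllms} connected hazard-free and monotone complexity, and noted that bounds for Boolean convolution carry over. Theorems~\ref{thm:quadratic} and~\ref{thm:cubic} apply their method. Their general upper bound is polynomial when only a constant number of input bits are unknown. Bund, Lenzen, and Medina~\cite{blm} treat finite-state transducers, and Lemma~\ref{lem:path} is in the same spirit. Multiplication is not a finite-state computation, and identity \eqref{eq:average} is what brings it within reach.

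\textbf{Arithmetic building blocks.} Merging and halving unary codes, as in \eqref{eq:chain}, is a known way to evaluate weighted sums~\cite{bw,een}. Computing convolutions by integer multiplication is also classical~\cite{fp}.

\section{Conclusion}

Optimal tnum multiplication can be obtained by composing polynomially many one-bit operators, or directly with $\Ot(\sqrt n)$ word operations. We have not implemented either construction. The hazard-free complexity of multiplication now lies between $n^{2-o(1)}$ and $n^{5+o(1)}$, and its exponent is open. We also leave open the quadratic polynomials that are not dot products, such as $(x+x')y$.

\section{Supplementary Material}
\label{sec:supplement}

\subsection{Proofs of the Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:extremes}]
Let $z^-$ and $z^+$ be the minimizing and maximizing points. Write the trits $0,\mu,1$ as the pairs $(0,0),(0,1),(1,1)$. Then $\wedge$ and $\vee$ act coordinatewise. Each given wire $g$ carries $(g(z^-),g(z^+))$. By induction, so does each wire built from them. Hence a wire that carries $\mu$ takes different values at $z^-$ and $z^+$.
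\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
If $u$ is a known bit $c$, the output is $b\vee(b\wedge g_{1-c})=b$. If $u=\mu$, both $g_0$ and $g_1$ carry $b$. Then all three terms are 0 when $b=0$, and the third term is 1 when $b=1$. For the second claim, suppose that the function equals $b$ throughout $\gamma(T)$. So does its restriction to each allowed value $c$, and by exactness $g_c$ carries $b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:derivative}]
By soundness, each wire carries either $\mu$ or its value on $z$. Whether a gate carries $\mu$ is therefore a function of which of its inputs do. This function is monotone and has at most two arguments. It is thus a constant, a projection, $\wedge$, or $\vee$. Replace each gate by this function.
\end{proof}

\subsection{Proofs for the Structure of a Product Bit}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Modulo $2^{k+1}$,
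\[
f\equiv\sum_{s=0}^k2^sc_s=2^kG+2^{k+1}c_k\equiv2^kG.
\]
Since $2^{-k}+\sum_{s=0}^{k-1}2^{s-k}=1$ and $c_{-1}=0$, substituting $W_s=c_s-c_k$ gives \eqref{eq:average}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flip}]
Let $b$ be the value of the variable's partner in column $s$, or 0 if it has none. If the variable and its mate are 0, the flip adds $b$ to $c_s$ and leaves $c_k$ unchanged. If they are 1, it subtracts $b$ from $c_s$ and 1 from $c_k$. So $W_s$ grows by $b$ or by $1-b$. The claim for $G$ follows from \eqref{eq:average}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:known}]
If $\floor G$ is constant, so is its parity. Otherwise $\floor G$ differs at two points of $\gamma(T)$ that differ in one bit. By Lemma~\ref{lem:flip} it differs there by exactly 1, so $f[k]$ is not constant.

Now suppose that there are two open pairs. Fix all other unknown bits, and consider two distributions on $\gamma(T)$. In the first, each of the two pairs is independently and uniformly $00$ or $11$. In the second, each is independently and uniformly $01$ or $10$. Every variable has the same mean under both distributions, and two variables that are not mates are independent under both. Hence $c_s$ has the same mean under both for every $s<k$. The mean of $c_k$ is larger by 1 under the first. The means of $G$ thus differ by 1. So $G$ takes two values at least 1 apart, and $\floor G$ is not constant.
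\end{proof}

\subsection{Proof of the Hazard-Free Construction}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
View columns $s$ and $k$ as the edges of a graph on the variables. Each column is a matching, and they have no common edge. The graph has no cycle. Indeed, on a cycle take a vertex $x_h[i]$ with $i$ largest. Its neighbor in column $s$ is $y_h[s-i]$, whose mate $x_h[i+k-s]$ would also be on the cycle.

The graph is therefore a union of disjoint paths. List the variables path by path as $u_1,\dots,u_N$. Let $t_i$ be $u_iu_{i+1}$ if this pair is in column $s$, let it be $1-u_iu_{i+1}$ if the pair is in column $k$, and let it be 0 otherwise. Column $k$ has $N/2$ pairs, so
\[
F_s=t_1+\dots+t_{N-1},\qquad t_i\in\{0,1\}.
\]

For $i<j$ and $a,b\in\{0,1\}$, let $S_{ij}^{ab}$ be $t_i+\dots+t_{j-1}$ with $u_i$ replaced by $a$ and $u_j$ by $b$. It depends only on $u_{i+1},\dots,u_{j-1}$. We recursively build unary codes for these four functions that are exact on every $T$. If $j=i+1$, they are constants. Otherwise let $h=\floor{(i+j)/2}$. The restriction of $S_{ij}^{ab}$ to $u_h=c$ is
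\[
S_{ih}^{ac}+S_{hj}^{cb}.
\]
The two summands depend on disjoint sets of variables. So one point of $\gamma(T)$ minimizes both, and hence all wires of their codes. Likewise one point maximizes both. By Lemma~\ref{lem:extremes}, merging their codes gives an exact code for the sum. Combine the cases $c=0,1$ wire by wire, with multiplexers controlled by $u_h$. The result is exact by Lemma~\ref{lem:split}.

Finally, select among the four codes for $S_{1N}^{ab}$ by multiplexers on $u_1$ and $u_N$. An interval of length $r$ costs eight merges and $O(r)$ multiplexers. The recursion has $O(\log N)$ levels, which gives the stated size and depth.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Induction on \eqref{eq:chain} gives
\[
R_s=\Big\lfloor2^{-s}\Big(F_{-1}+\sum_{j=0}^{s-1}2^jF_j\Big)\Big\rfloor\le N-1.
\]
By Lemma~\ref{lem:average}, $R_k=\floor G+N/2$, so the output is $f[k]$. The size is that of $k+1$ circuits from Lemma~\ref{lem:path}, $k$ merges, and one parity circuit.

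Suppose that $T$ has no open pair, so that each unknown variable has a known mate. Let $z^-$ make every unknown variable equal to its mate, and let $z^+$ make every one different. For any $z\in\gamma(T)$, we can pass from $z^-$ to $z$, and from $z$ to $z^+$, by flips of the kind in Lemma~\ref{lem:flip}. Hence
\[
F_s(z^-)\le F_s(z)\le F_s(z^+)\quad\text{for all }s.
\]
The wires of all the $F_s$ are exact and have these common extremes. By Lemma~\ref{lem:extremes}, the wires of $R_k$ are exact. If $f[k]$ is constant on $\gamma(T)$, then so is $R_k$, by Lemma~\ref{lem:known}. All wires of $R_k$ then carry known bits, and so does the output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Each $C_{p,q}$ computes $f[k]$ on Boolean inputs, and hence so does \eqref{eq:final}. Suppose that $f[k]=b$ throughout $\gamma(T)$. By Lemma~\ref{lem:known} there is a pair of mates $o$ such that no other pair is open.

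Let $o\in\{p,q\}$. Fixing the variables of $p$ and $q$ to any values that $T$ allows gives an input without open pairs, on which $f[k]$ is still $b$. By Lemma~\ref{lem:core}, the corresponding copy of \core{} carries $b$. Applying Lemma~\ref{lem:split} along the tree shows that $C_{p,q}$ carries $b$.

If $b=1$, the term $q=o$ makes every disjunction in \eqref{eq:final} equal to 1. If $b=0$, the disjunction with $p=o$ is 0. In both cases the output carries $b$.

Each of the $n$ outputs uses $O(N^2)$ copies of \core, where $N\le2\ell n$. The total size is $O(\ell^3n^5\log^2(\ell n))$, and every step of the construction is explicit.
\end{proof}

\subsection{Proof of the Algorithm \optmul}

A Boolean circuit of $S$ gates can be applied to all members of a sliced family with $O(S)$ word operations. The constant words used below are periodic bit patterns, each built with $O(\log n)$ operations. Let $w=\lceil\log_2(n+1)\rceil$.

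\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
We first convolve two 0/1 sequences of length $n$. Split each into $w$ words, according to the index modulo $w$. Multiply each part of the first by each part of the second, to double width. Each product holds partial counts for the indices of one residue class. The count for index $k$ occupies the $w$ bits starting at bit $k$, and it does not overflow because it is at most $n$. With $O(w)$ operations we put these counts in sliced form and add them to a running total. One convolution thus costs $O(w^3)$ operations. The convolution of $P.m$ and $Q.m$ counts the open pairs.

Now fix $a,b$ and $t\ge0$, and let $i+j=k-t$. The mates of $x[i]$ and $y[j]$ are $y[j+t]$ and $x[i+t]$. So the value of $x[i]y[j]$ at $z_k^{ab}$ is a function of the four trits
\[
P[i],\quad P[i+t],\quad Q[j],\quad Q[j+t],
\]
and this function does not depend on $k$. For each of the at most 81 patterns on which it is 1, convolve the indicator of the pattern's first two trits with that of its last two. The sum of these convolutions, shifted by $t$, gives $c_{k-t}(z_k^{ab})$ for all $k$.

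Do this for $0\le t\le\tau\triangleq\rho+w+4$. At each candidate, estimate $g_k$ by
\[
2^{k-\tau}\Big(\sum_{t=1}^{\tau}2^{\tau-t}c_{k-t}-2^\tau c_k\Big),
\]
where $c_s=0$ for $s<0$. The omitted terms total at most $n2^{k-\tau}<2^{k-\rho-4}<\Delta$. We store the integer in parentheses, which has $O(\tau)$ digits. Adding its terms from the least significant upward takes $O(\tau w)$ gates. The total cost is $O(\tau w^3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Step~1 ensures that $U_k-L_k<2^k+4\Delta$. The interval $[L_k-2\Delta,U_k+2\Delta]$ is therefore shorter than $2^k+8\Delta<2^{k+1}$. This proves uniqueness.

Let $k'>k$ have a tied end with residue $\varepsilon$, attained at $z=(x,y)\in\gamma(T)$. Lemma~\ref{lem:average}, applied at $k$ and at $k'$, gives
\[
g_k(z)\equiv xy\equiv g_{k'}(z)\equiv\varepsilon\pmod{2^{k+1}}.
\]
Since $g_k(z)\in[L_k,U_k]$ and $|\varepsilon|\le2\Delta$, the number $g_k(z)-\varepsilon$ is the required multiple $e_k$.
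\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
\emph{Correctness.} The marks of step~1 are correct by Lemma~\ref{lem:known} and \eqref{eq:test}, since the second condition implies $U_k-L_k\ge2^k$. For an untied end, the estimate determines the integer quotient by $2^k$. For an end tied to $j2^k$, that quotient is $j$ if $\varepsilon\ge0$ and $j-1$ otherwise. It remains to show that the ties are resolved correctly.

Suppose that $L_k$ has an even tie with residue $\varepsilon_k$. By uniqueness, $L_k=e_k+\varepsilon_k$. Lemma~\ref{lem:transfer} gives $\varepsilon_k\le\varepsilon$ for every tie at a higher position of the block. So the residues of the even lower ties are nondecreasing in $k$. In the same way, those of the even upper ties are nonincreasing. Both binary searches are therefore valid.

After these searches, the quotients of all ends by $2^{k+1}$ are known. Odd ties do not affect them, because $\floor{j/2}=\floor{(j-1)/2}$ for odd $j$. The marks of step~3 can thus be computed, and they are correct by \eqref{eq:test}.

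Let $k$ be the lowest position of a block that is unmarked after step~3, and suppose that a higher position has a tie. The ends $L_k$ and $U_k$ have the same quotient by $2^{k+1}$. Hence either $L_k\ge e_k$ or $U_k<e_k$. By Lemma~\ref{lem:transfer}, all higher ties in the block have $\varepsilon\ge0$ in the first case, and all have $\varepsilon<0$ in the second. This justifies step~4. Step~5 then produces the exact mask. The known bits can be read from any concrete product, including $P.v\cdot Q.v$.

\emph{Cost.} In the scale of Lemma~\ref{lem:estimate}, the tolerance is $2^{\tau-4-(k\bmod\rho)}$, whose sliced form consists of periodic words. The comparisons and classifications in steps 1, 2, 3, and 5 are circuits of $O(\tau)$ gates, applied in sliced form.

Reverse the four input words once, with $O(\log n)$ operations on precomputed masks. A shift then aligns every variable with its mate, so a candidate is built with $O(1)$ operations. One multiplication gives its value $g_k$ modulo $2^{k+1}$. The $O(\log n)$ leading digits of its estimate give $g_k$ to within $2^{k-1}$. Together these determine $g_k$. An evaluation therefore costs $O(\log n)$ operations.

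A binary search halves an interval of positions, probing the tie nearest to its midpoint. Locating that tie in a word of flags costs $O(\log n)$ operations. Each block thus costs $O(\log^2n)$, and there are $O(\sqrt n)$ blocks. Lemma~\ref{lem:estimate} dominates the total.

All loops have bounds that depend only on $n$, and no memory address depends on the input. Unrolling the loops, and replacing branches by multiplexers, gives a circuit with $\Ot(n)$ gates per word operation.
\end{proof}

\subsection{Proofs of the Limits on Composition}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
The Boolean convolution of order $r$ maps $a,b\in\{0,1\}^r$ to the $2r-1$ bits $\bigvee_{i+j=s}a_ib_j$. Its monotone circuits have $\Omega(r^2/\log^6r)$ gates~\cite[Cor.~4]{gs}.

Let $w=\lceil\log_2(n+1)\rceil$ and $r=\floor{n/(2w)}$. Start from $x=y=0$. For $0\le i,j<r$, make $x[iw]$ unknown when $a_i=1$, and $y[jw]$ unknown when $b_j=1$. In any concrete product, the $w$-bit field at position $sw$ holds $\sum_{i+j=s}x[iw]y[jw]$ without overflow. So bit $sw$ is unknown exactly when $a_ib_j=1$ for some $i+j=s$. Lemma~\ref{lem:derivative} turns a hazard-free multiplier into a monotone circuit for this convolution, with no more gates.
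\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Alon and Boppana~\cite{ab} showed that, for a suitable $s=s(r)$, monotone circuits that detect an $s$-clique in an $r$-vertex graph have $2^{\Omega((r/\log r)^{1/3})}$ gates.

\emph{A bilinear form for cliques.} Take edge bits $e_{uv}$ for $1\le u<v\le r$, and further bits $a_u,b_u$ for $1\le u\le r$. Put
\begin{align*}
\Psi={}&\sum_ua_u+\sum_{u<v}\big((e_{uv}-2)a_ub_v+a_vb_u\big)\\
&-2r^2\sum_u(a_u+b_u-2a_ub_u).
\end{align*}
If $a\ne b$, then $\Psi<0$. If $a=b$, then $\Psi$ is the size of the selected vertex set minus its number of non-edges. Deleting an endpoint of a non-edge does not decrease this quantity. So the maximum of $\Psi$ over $a,b$ is the clique number.

Let $\Phi=2\Psi-2s+1$. This integer is odd, it is negative at $a=b=0$, and it can be positive exactly when there is an $s$-clique. With $a_0=b_0=1$, we can write
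\[
\Phi=\sum_{u,v=0}^rA_{uv}a_ub_v.
\]
Here $A_{uv}=2e_{uv}-4$ for $1\le u<v$, and the other coefficients are constants of size $O(r^2)$.

\emph{Placing the form in the operands.} Let $d$ be the degree of $f$. Choose a monomial $X_1\cdots X_d$ that occurs in $f$, where the $X_i$ may repeat. For integer parameters $w,p_u,q_v,o_i,K$ chosen below, place these \emph{items}:
\begin{itemize}
\item the bit $a_u$ in $X_1$ at position $p_u$, for $0\le u\le r$;
\item the bit $b_v$ in $X_2$ at position $q_v$, for $0\le v\le r$;
\item a constant 1 in $X_i$ at position $o_i$, for $4\le i\le d$;
\item the $w$-bit field $A_{uv}\bmod2^w$ in $X_3$ at position $K-p_u-q_v-\sum_io_i$, for $0\le u,v\le r$.
\end{itemize}
All other input bits are 0. Each $e_{uv}$ is a single input bit, since $2e_{uv}-4$ is $1\cdots1e_{uv}0$ in two's complement.

Expand $f$ into one term for each multiset of at most $d$ items. A term is the product of a bounded integer coefficient, the values of its items, and $2^\pi$, where $\pi$ is the sum of their positions. View $\pi$ as a linear form in the parameters. It is identically $K$ only if the multiset has exactly one field $A_{uv}$, and its other items are $a_u$, $b_v$, and the $d-3$ constants. Call these terms \emph{intended}. They share one coefficient $\kappa\ne0$: that of the monomial, times the factorials of its exponents.

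Choose $w=O(\log r)$ so that $|\kappa\Phi|+1<2^{w-1}$ always holds. There are $r^{O(1)}$ terms, each of absolute value $O(2^{dw+\pi})$. So there is $g=O(\log r)$, with $g\ge w$, for which the terms with $\pi\le K-g$ total less than $2^K$ in absolute value.

We require that $|\pi-K|\ge g$ for all unintended terms, and that the positions of distinct items differ by at least $g$. Draw the $p_u,q_v,o_i$ independently and uniformly from $[0,H)$, and $K$ from $[dH,(d+1)H)$. All item positions then lie in $[0,K]$. A requirement fails only when some nonzero integer linear form lies in $(-g,g)$, which has probability at most $2g/H$. So a valid choice exists with $H=r^{O(1)}$.

For $n\ge(d+1)H+w$, we obtain
\[
f\equiv\kappa\Phi2^K+E\pmod{2^{K+w}},\qquad|E|<2^K.
\]
Since $\kappa\Phi\ne0$, bit $K+w-1$ of $f$ is 1 exactly when $\kappa\Phi<0$.

\emph{Conclusion.} Start from the input in which all $e_{uv}$, and all $a_u,b_u$ with $u\ge1$, are 0. Make these $a_u,b_u$ unknown. Make $e_{uv}$ unknown when $uv$ is an edge of a given graph. Bit $K+w-1$ is then unknown exactly when the graph has an $s$-clique. Lemma~\ref{lem:derivative} gives a monotone clique circuit that is no larger than the hazard-free circuit. We may take $r=n^{\Omega(1)}$.
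\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:programs}]
Each instruction has a hazard-free circuit of size $n^{O(1)}$. This is immediate for bitwise operations and shifts. For addition, subtraction, and multiplication it follows from Theorem~\ref{thm:circuit}. Substitute these circuits into the program. The tnum evaluation of the resulting circuit equals the instruction-by-instruction analysis. The circuit is therefore hazard-free, and Theorem~\ref{thm:cubic} applies.
\end{proof}

\subsection{Proof of the Reduction from Matrix Products}

\begin{proof}[Proof of Theorem~\ref{thm:verify}]
All indices range over $0,\dots,r-1$. Read row $i$ of $B$ and row $p$ of $C$ as integers $\beta_i$ and $\zeta_p$ in base $r+1$. Let $S_p=\sum_iA_{pi}\beta_i$. Then $AB=C$ exactly when $S_p=\zeta_p$ for all $p$. Using the column sums of $A$, we check that $\sum_pS_p=\sum_p\zeta_p$ in $\Ot(r^2)$ bit operations. It remains to test whether $S_p\ge\zeta_p$ for each $p$.

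Take the least integers $w,D$ with $2^w\ge16r^2$ and $2^D\ge2^{2rw}(r+1)^r$, and let $\Lambda=4D=O(r\log r)$. Let $a_p=\sum_iA_{pi}$ and $k_p=(p+r+1)\Lambda$. Define
\begin{align*}
\varphi_j&=-2^w+2^{-w}-\beta_j2^{-D},\\
\kappa_p&=1-a_p2^{-w}+(\zeta_p-\tfrac12)2^{-D},\\
y&=\sum_j\varphi_j2^{(j+1)\Lambda-2jw},\qquad Z=\sum_p\kappa_p2^{k_p},\\
x&=\sum_{q,i:\,A_{qi}=1}u_{qi}2^{(q+r-i)\Lambda+2iw}.
\end{align*}
Here $y$ and $Z\ge0$ are known integers. The $u_{qi}$ are unknown bits at distinct positions, so $x$ ranges over a tnum.

Consider $(xy+Z)/2^{k_p}$ modulo 2. The coefficient of $u_{qi}$ is
\[
\sum_j\varphi_j2^{(j-i+q-p)\Lambda+2(i-j)w}.
\]
Terms with $j>i+p-q$ are even integers. Terms with $j<i+p-q$ have absolute value at most $2^{-3D}$. The remaining term, if present, is $\varphi_j2^{2(q-p)w}$. Modulo 2 it equals
\begin{itemize}
\item $2^{-w}-\beta_i2^{-D}>0$, if $q=p$;
\item $-\beta_j2^{2(q-p)w-D}\in(-2^{-w},0]$, if $q>p$;
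\item a number in $(-2^{1-w},0)$, if $q<p$.
\end{itemize}
Similarly, $Z/2^{k_p}$ consists of $\kappa_p$, even integers, and terms of size at most $2^{-3D}$. Together, all terms that we bounded by $2^{-3D}$ contribute at most $(r^3+r)2^{-3D}<2^{-D-1}$.

Hence $(xy+Z)/2^{k_p}\equiv V+E\pmod2$, where $|E|<2^{-D-1}$ and $V$ is affine in the $u_{qi}$. By the list above, $V$ is largest when exactly the bits $u_{pi}$ are set, so
\[
\max V=1+(\zeta_p-S_p-\tfrac12)2^{-D}.
\]
Also $V\ge\kappa_p-r^22^{1-w}>1/2$, so that $0<V+E<2$. Thus bit $k_p$ of $xy+Z$ is a known 0 exactly when $S_p\ge\zeta_p$.

Finally, choose $h=O(r\Lambda)$ above every $k_p$ such that $x<2^h$ and $xZ<2^h$ always hold. Let $n=2h$. Then
\[
(x+2^h)(Z+2^hy)\equiv xZ+2^h(xy+Z)\pmod{2^n}.
\]
Bit $h+k_p$ of this product is bit $k_p$ of $xy+Z$, and the second factor is fully known. The summands of $-y$, and those of $Z$, occupy disjoint fields. So both operands are built in $\Ot(r^2)$ bit operations. One optimal tnum product of width $n=O(r^2\log r)$ now decides all $r$ inequalities.
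\end{proof}

\end{document}
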